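\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cO}{\mathcal{O}}

\title{First-Order Algorithms for the A-Optimal Experimental Design Problem: A One-Phase Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ahipa\c{s}ao\u{g}lu's complexity bounds for two Frank-Wolfe type algorithms for A-optimal design. One trial step size serves for both directions of movement and for every size of the optimality violation, and one bounded potential counts the iterations. The proof has no initial phase, no estimate of the starting design and no halving argument. Under the original assumption that the prediction variances stay below $\omega$, it improves the bound $\cO(\omega(\ln m+\eps^{-1}))$ to $16\omega/\ln(1+\eps)$, from any nonsingular start. We also derive the linear convergence of the away-step algorithm without perturbation theory.
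\end{abstract}

\section{A-Optimal Experimental Design}\label{sec:intro}

Suppose that $\theta\in\R^n$ is to be estimated from noisy observations of $x^T\theta$, where $x$ is chosen from a set $\mathcal X=\{x_1,\dots,x_m\}$ that spans $\R^n$. A \emph{design} is a point $u$ of the unit simplex $\Delta\subset\R^m$, and its \emph{support} is $\{i:u_i>0\}$. For $u\in\R^m$ put
\[
M(u):=\sum_{i=1}^m u_ix_ix_i^T,\qquad F(u):=\Tr M(u)^{-1},
\]
with $F(u):=+\infty$ unless $M(u)\succ0$. A design is \emph{nonsingular} if $F(u)$ is finite. The A-optimal design problem is to minimize $F$ over $\Delta$. Since $F$ tends to infinity as $M(u)$ approaches a singular matrix, the minimum $F^*>0$ is attained, and so are the minima in the line searches below. We fix a minimizer $u^*$.

For a nonsingular design $u$, define
\[
a_i(u):=\frac{x_i^TM(u)^{-2}x_i}{F(u)},\qquad
\omega_i(u):=x_i^TM(u)^{-1}x_i,\qquad
h(u):=\ln\frac{F(u)}{F^*}\ge0 .
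\]
Taking traces gives $\sum_iu_ia_i(u)=1$ and $\sum_iu_i\omega_i(u)=n$.

\begin{definition}[\cite{Ahi}]
A nonsingular design $u$ is \emph{$\eps$-primal feasible} if $\max_i a_i(u)\le1+\eps$. It is \emph{$\eps$-approximate optimal} if, in addition, $a_i(u)\ge1-\eps$ on its support.
\end{definition}

The main result of Ahipa\c{s}ao\u{g}lu \cite[Lemmas 7, 8 and 10]{Ahi} concerns the Frank-Wolfe method with exact line search, without away steps (Algorithm 1) and with them (Algorithm 2). Assume that all $\omega_i$ stay below $\omega$ during the run. From the uniform design, Algorithm 1 reaches an $\eps$-primal feasible design in $\cO(\ln m+\eps^{-1})$ steps, and Algorithm 2 reaches an $\eps$-approximate optimal design in $\cO(m+\eps^{-1})$ steps. From an approximate D-optimal design, the bounds become $\cO(n\ln n+\eps^{-1})$ and $\cO(\min\{m,n\ln n\}+\eps^{-1})$, and the output is supported on a core set of $\cO(n\ln n+\eps^{-1})$ points. All the hidden constants are linear in $\omega$.

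We prove these statements in Section~\ref{sec:alg}, for the same algorithms and under the same assumption. Section~\ref{sec:lin} treats the companion result on linear convergence \cite[Lemma 11]{Ahi}.

\section{Duality}

Let $\|\cdot\|$ be the Frobenius norm. If $M(v)\succ0$ and $B$ is symmetric, expanding the square gives
\begin{equation}\label{eq:square}
F(v)=2\Tr B-\sum_{i}v_i\,x_i^TB^2x_i+\big\|M(v)^{1/2}\big(B-M(v)^{-1}\big)\big\|^2 .
\end{equation}
The square vanishes at $B=M(v)^{-1}$. Thus $F$ is a maximum of affine functions, hence convex, on $\{v\in\R^m:M(v)\succ0\}$.

\begin{lemma}\label{lem:gap}
If $u$ is $\delta$-primal feasible, then $h(u)\le\ln(1+\delta)$.
\end{lemma}

\begin{proof}
Take $v=u^*$ and $B=M(u)^{-1}/(1+\delta)$ in \eqref{eq:square}, and discard the square:
\[
F^*\ge\frac{2F(u)}{1+\delta}-\frac{F(u)}{(1+\delta)^2}\sum_iu_i^*a_i(u)\ge\frac{F(u)}{1+\delta}.\qedhere
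\]
\end{proof}

\begin{remark}
Lemma~\ref{lem:gap} is the classical efficiency bound; see \cite{Puk} and \cite[Lemma 5]{Ahi}. We will not need the classical duality with enclosing ellipsoids \cite[Theorem 2]{Ahi}, but it also follows from \eqref{eq:square}. Let $H\succ0$ satisfy $x_i^THx_i\le1$ for all $i$, and put $t=\Tr H^{1/2}$. For a nonsingular design $u$, the choice $B=tH^{1/2}$ gives
\[
F(u)-t^2=t^2\sum_iu_i(1-x_i^THx_i)+\big\|M(u)^{1/2}\big(tH^{1/2}-M(u)^{-1}\big)\big\|^2\ge0 .
\]
Equality holds exactly when $H=M(u)^{-2}/F(u)$ and $x_i^THx_i=1$ on the support of $u$. The derivative of $F$ at $u^*$ towards the $i$th vertex $e_i$ is $F^*(1-a_i(u^*))\ge0$. Hence $H=M(u^*)^{-2}/F^*$ is feasible, and it has $t^2=F^*$.
\end{remark}

\section{Existing Analyses}

Algorithm 1 goes back to Fedorov \cite{Fed}, and away steps to Wolfe \cite{Wol} and Atwood \cite{Atw}. For D-optimality, complexity bounds were proved by Khachiyan \cite{Kha}, Kumar and Y{\i}ld{\i}r{\i}m \cite{KY}, and Todd and Y{\i}ld{\i}r{\i}m \cite{TY}, and local linear convergence was proved in \cite{AST}.

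The analysis in \cite{Ahi} adapts their scheme to A-optimality. It first bounds the initial gap, separately for each initialization. One trial step size then handles the phase in which the violation exceeds 1. Two more, one for each direction, bound the time needed to halve a smaller violation, and these times are summed over all scales. Linear convergence is deduced from Robinson's stability theorem \cite{Rob}, applied to a perturbed ellipsoid problem.

Later work treats design problems through self-concordance. The analysis of Dvurechensky et al.\ \cite{Dvu} again has two phases. Zhao and Freund \cite{ZF} essentially recover Khachiyan's bound from a theorem on logarithmically homogeneous barriers, and Zhao \cite{Zhao} proves global linear convergence with away steps for that class, which does not contain $F$. Hendrych, Besan\c{c}on and Pokutta \cite{HBP} show that the A-criterion is generalized self-concordant on bounded sets, so that the rates of \cite{CBP} apply with data-dependent constants. Sagnol and Pauwels \cite{SP} obtain rates for other algorithms from a group lasso form of the Bayesian problem. We know of no later proof of the bounds of \cite{Ahi} in terms of $\omega$.

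We keep three ingredients of \cite{Ahi}: Lemma~\ref{lem:gap}, the comparison of the line search with a trial step through the rank-one update formula, and the count of drop steps, which comes from \cite{TY}. Taking reciprocals in a recursion $h_+\le h-ch^2$ is also standard \cite[Section 2.1.5]{Nes}. The simplification comes from two choices. A trial step proportional to $\sqrt{a_j}-1$ makes this recursion valid at every distance from the optimum. Shifting $h$ by the tolerance before taking reciprocals then bounds the stopping time directly.

\section{Algorithms and Their Complexity}\label{sec:alg}

We state the two algorithms together, with an arbitrary starting design.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithms 1 and 2.} \textbf{Input:} $\mathcal X$, $\eps>0$, and a nonsingular design $u=u^0$.

\smallskip
\textbf{Step 1.} Let $j$ maximize $a_j(u)$. In Algorithm 2 only, let $i$ minimize $a_i(u)$ over the support of $u$, and replace $j$ by $i$ if $1-a_i(u)\ge a_j(u)-1$.

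\smallskip
\textbf{Step 2.} Put $\delta:=|a_j(u)-1|$. If $\delta\le\eps$, return $u$.

\smallskip
\textbf{Step 3.} Let $u_+$ minimize $F$ over the points $(1-\tau)u+\tau e_j\in\Delta$ with $\tau\,(a_j(u)-1)\ge0$. Replace $u$ by $u_+$ and go to Step 1.
\end{minipage}}
\end{center}

At Step 2 the design is $\delta$-primal feasible, and in Algorithm 2 it is $\delta$-approximate optimal. So the output has the required property, and only the number of steps is in question. No step increases $h$. A \emph{drop step} is one with $\tau<0$ and $(u_+)_j=0$; Algorithm 1 has none.

\begin{assumption}[\cite{Ahi}]\label{ass}
The number $\omega>1$ is an upper bound on $\omega_i(u)$ for every index $i$ and every iterate $u$.
\end{assumption}

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass}, every step other than a drop step satisfies
\[
h(u)-h(u_+)\ge\frac{\ln^2(1+\delta)}{4\omega}.
\]
\end{lemma}

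\begin{proof}
Write $\omega_j=\omega_j(u)$ and put
\[
r:=\sqrt{a_j(u)},\qquad \lambda:=\frac{r-1}{\omega}>-1,\qquad v:=\frac{u+\lambda e_j}{1+\lambda}.
\]
The point $v$ lies on the ray searched in Step 3. The number $1+\lambda\omega_j$ lies between $1$ and $r$, and is positive because $r=0$ forces $x_j=0$. Hence $M(v)\succ0$, and the Sherman-Morrison formula gives
\begin{equation}\label{eq:step}
\frac{F(v)}{F(u)}=(1+\lambda)\Big(1-\frac{\lambda r^2}{1+\lambda\omega_j}\Big)
\le(1+\lambda)(1-\lambda r)\le1-\frac{(r-1)^2}{\omega}.
\end{equation}
The first inequality holds for either sign of $\lambda$, since $\lambda r^2-\lambda r(1+\lambda\omega_j)=\lambda^2r(\omega-\omega_j)\ge0$. The second discards the term $-\lambda^2r$.

Next, $F(u_+)\le F(v)$. This is clear if $v\in\Delta$. Otherwise $v_j<0$, and the design that a drop step would produce lies strictly between $u_+$ and $v$. If $F(v)<F(u_+)$, convexity would make that design better than $u_+$, contrary to Step 3.

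Taking logarithms in \eqref{eq:step} now gives $h(u)-h(u_+)\ge(r-1)^2/\omega$. Finally, $|r-1|\ge\frac12\ln(1+\delta)$: if $r^2=1+\delta$ use $r-1\ge\ln r$, and if $r^2=1-\delta$ use $1-r\ge\delta/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $u^0$ be any nonsingular design, with $s$ support points, and let Assumption~\ref{ass} hold. Put
\[
N:=\frac{16\,\omega}{\ln(1+\eps)}\le\frac{16\,\omega}{\eps}+8\omega .
\]
Algorithm 1 returns an $\eps$-primal feasible design within $N$ steps. Algorithm 2 returns an $\eps$-approximate optimal design within $s+2N$ steps. Each output has at most $s+N$ support points.
\end{theorem}

\begin{proof}
Let $\eta:=\ln(1+\eps)$. The potential $1/(h+\eta)$ lies in $(0,1/\eta]$ and never decreases. Consider a step other than a drop step, and put $\gamma:=\ln(1+\delta)$. We have $h(u)\le\gamma$ by Lemma~\ref{lem:gap}, and $\eta<\gamma$ because the algorithm has not stopped. By Lemma~\ref{lem:step},
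\[
\frac1{h(u_+)+\eta}-\frac1{h(u)+\eta}\ \ge\ \frac{h(u)-h(u_+)}{(h(u)+\eta)^2}\ \ge\ \frac{\gamma^2/(4\omega)}{(2\gamma)^2}\ =\ \frac1{16\,\omega}.
\]
So there are at most $N$ such steps. Each adds at most one point to the support, and each drop step removes one. Both the size of the support and the number of drop steps are therefore at most $s+N$.
\end{proof}

It remains to insert the starting designs of \cite{Ahi}. The variants called 1-MV and 2-MV there first run the WA-TY method for D-optimal design with tolerance 1. We quote the cost of this preprocessing, as \cite{Ahi} does. The method starts with at most $2n$ support points, adds at most one per iteration, and returns a nonsingular design after $\cO(n\ln n)$ iterations \cite{KY,TY}. We use nothing about the quality of that design. Logarithms inside $\cO(\cdot)$ are read as at least 1.

\begin{corollary}
All the bounds of \cite{Ahi} listed in Section~\ref{sec:intro} hold.
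\end{corollary}

\begin{proof}
For the uniform design, take $s=m$ in Theorem~\ref{thm:main}. For the MV variants, $s=\cO(n\ln n)$. The total number of steps, preprocessing included, and the size of the final support are then $\cO(n\ln n+N)$. Since $\omega\ge\sum_iu_i\omega_i(u)=n$, this is $\cO(\omega(\ln n+\eps^{-1}))$, and $\ln n\le\min\{m,n\ln n\}$. As in \cite{Ahi}, the core set is $\mathcal A=\{x_i:u_i>0\}$ for the output $u$. This design passes its stopping test both for $\mathcal A$ and for $\mathcal X$.
\end{proof}

\begin{remark}
The first phase in \cite{Ahi} guarantees a relative gain of $1/(6\omega)$ per step, however large $a_j$ is, and this produces the term $\ln m$. The gain in \eqref{eq:step} grows with $a_j$, so the initial gap drops out of the bound.
\end{remark}

\begin{remark}
The starting design can still affect $\omega$. A finite $\omega$ always exists, since $\omega_i(u)\le x_i^Tx_i\,F(u)\le x_i^Tx_i\,F(u^0)$ along the run; the same level-set estimate is used in \cite{HBP}. If Assumption~\ref{ass} is imposed only after the first step, one applies Theorem~\ref{thm:main} from that iterate.
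\end{remark}

\section{Linear Convergence}\label{sec:lin}

When the violation is controlled on both sides, Lemma~\ref{lem:gap} improves to a quadratic bound. To see this we keep the square in \eqref{eq:square}. We also use Carath\'eodory's theorem for cones: a nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily.

\begin{lemma}\label{lem:quad}
There is a constant $K>0$, depending only on $\mathcal X$, such that $h(u)\le K\ln^2(1+\delta)$ for every $\delta>0$ and every $\delta$-approximate optimal design $u$.
\end{lemma}

\begin{proof}
If $\delta>1$, Lemma~\ref{lem:gap} gives the claim for any $K\ge2$. Let $\delta\le1$, so that $F(u)\le2F^*$. Write $M=M(u)$, $M_*=M(u^*)$, $E=M_*^{1/2}(M^{-1}-M_*^{-1})$ and $z_i=(x_ix_i^T,1)$.

The vector $(M_*-M,0)=\sum_i(u_i^*-u_i)z_i$ is a nonnegative combination of all the $z_i$ and of those $-z_i$ with $u_i>0$. By Carath\'eodory's theorem it equals $\sum_id_iz_i$, where $d_i\ge0$ whenever $u_i=0$, and the $z_i$ with $d_i\ne0$ are linearly independent. There are only finitely many independent subfamilies, so $\sum_i|d_i|$ is at most a constant times $\|M_*-M\|$. Moreover, $M_*-M=M_*^{1/2}EM$, and $M(\cdot)$ is bounded on $\Delta$. Hence $\sum_i|d_i|\le C\|E\|$, with $C$ depending only on $\mathcal X$.

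The sign condition on $d$ gives $d_i(a_i(u)-1)\le\delta|d_i|$ for every $i$. Using \eqref{eq:square} with $v=u^*$ and $B=M^{-1}$, and then $\sum_id_i=0$, we obtain
\begin{align*}
F(u)-F^*&=\Tr\big(M^{-2}(M_*-M)\big)-\|E\|^2
=F(u)\sum_id_i\big(a_i(u)-1\big)-\|E\|^2\\
&\le2CF^*\delta\,\|E\|-\|E\|^2\le(CF^*\delta)^2 .
\end{align*}
Thus $h(u)\le(F(u)-F^*)/F^*\le C^2F^*\delta^2$. Since $\delta\le2\ln(1+\delta)$, we may take $K=\max\{2,4C^2F^*\}$.
\end{proof}

\begin{theorem}\label{thm:lin}
In the setting of Theorem~\ref{thm:main}, Algorithm 2 stops within
\[
s+16K\omega\,\ln\Big(1+\frac{h(u^0)}{K\ln^2(1+\eps)}\Big)
\]
steps. In particular, Algorithms 2 and 2-MV take $\cO(Q+\ln(1/\eps))$ steps, where $Q$ and the hidden constant depend on the data and on $\omega$, but not on $\eps$.
\end{theorem}

\begin{proof}
With $\eta$ and $\gamma$ as before, the quantity $\Psi:=h+K\eta^2$ never increases and is at least $K\eta^2$. Before any step, $\Psi\le2K\gamma^2$ by Lemma~\ref{lem:quad}. By Lemma~\ref{lem:step}, a step other than a drop step lowers $\Psi$ by at least $\gamma^2/(4\omega)\ge\Psi/(8K\omega)$. So there are at most $8K\omega\ln\big(1+h(u^0)/(K\eta^2)\big)$ such steps. The drop steps outnumber them by at most $s$.
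\end{proof}

\begin{remark}
The use of Carath\'eodory's theorem above is a standard way to prove error bounds of Hoffman's type \cite{Hof}. Beck and Shtern \cite{BS} derived linear convergence of away steps from such a bound for smooth objectives; see also \cite{LJ,Zhao}. Here \eqref{eq:square} supplies the quadratic term exactly, so no smoothness or strong convexity estimate is needed.
\end{remark}

\section{Conclusions}

The complexity bounds of \cite{Ahi} follow from two inequalities, $h\le\gamma$ and $h-h_+\ge\gamma^2/(4\omega)$, where $\gamma=\ln(1+\delta)$. Both hold from the first iteration, the second at every step other than a drop step. The resulting bound depends on the starting design only through $\omega$ and the size of its support. Replacing the first inequality by $h\le K\gamma^2$ gives the linear rate.

\end{document}
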